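# Ranks and Singularities

Claude

*Autonomous unpublished manuscript*

### Abstract

The local learning coefficient (LLC) measures the effective complexity of a singular model near a solution. For a graph attention head, it is known exactly when the Fisher information of the query–key product is nondegenerate. We determine how much can be said without that assumption. For every finite input design and every teacher, the Hessian rank and the Fisher ranks of symmetry-invariant feature blocks determine the LLC within a factor of $9/2$. No function of the ranks in this bound achieves a factor below $3/2$. We also find the exact minimum of the LLC over all designs of Fisher rank $N$. In the other direction, the LLC can exceed the regular value $N/2$. It never exceeds $3N/4$, and this constant is optimal.

## 1 Introduction

The loss of a neural network usually has directions in which it is flat or vanishes to high order. Singular Learning Theory (SLT) accounts for these directions by replacing half the parameter count with the local learning coefficient $\lambda$ (Watanabe, 2009; Lau et al., 2025). Varadarajan et al. (2026) propose to obtain $\lambda$ for graph attention from graph automorphisms and the query–key gauge group. For feature dimension $d$, head dimension $k\le d$ and teacher rank $r$, their value at the canonical factorization is

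$$\lambda_r=\tfrac12\Big(r(2d-r)+(d-r)(k-r)-\big\lfloor (k-r)^2/4\big\rfloor\Big).\tag{1}$$

Their Assumption 1 requires the Fisher form of the query–key product to have full rank $d^2$. It turns the model into reduced-rank regression, which was solved by Aoyagi and Watanabe (2005) and, at every factorization, by Treisman (2026). The assumption is restrictive: one input with $n$ nodes, each seeing $D$ nodes, has Fisher rank at most $n(D-1)$. Moreover, the graph symmetry does not enter (1). We ask what ranks and symmetries determine once the assumption is removed.

The closest results for general bilinear systems concern the codimension of their zero set, called geometric rank (Kopparty et al., 2020). Cohen and Moshkovitz (2021) and Adiprasito et al. (2021) show that it is comparable to slice rank. Related extremal questions for matrix spaces appear in Beelen and Ghorpade (2018) and Gruica and Ravagnani (2022). Codimension is not a lower bound for $2\lambda$, however. The system $(x_1y_1,\ x_1y_2+x_2y_1)$ has codimension $2$, but $2\lambda\le 3/2$.

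**Setup.** We use the teacher–student model of Varadarajan et al., with one head, a frozen equivariant encoder and a finite design. We make no identifiability assumption. Our inequalities hold at every factorization of the teacher.

**Our Results.** Let $N$ be the Fisher rank and $N_1$ the Hessian rank in the trainable parameters.

- Theorem 1 proves $\max\{N_1/2,\,S/5\}\le\lambda\le N_1+S/2$. Here $S$ is a minimum over symmetry-invariant feature blocks, and the symmetry group is any finite group.
- Theorem 2 proves $\lambda\le 3N/4$ with optimal constant. It also gives the exact maximum for a full-rank teacher when $kd<N<2dk-k^2$.
- Theorem 3 gives the exact minimum of $\lambda$ for all $(d,k,r,N)$. In particular, it determines how many null directions formula (1) tolerates.

### 1.1 Notation

| Symbol | Meaning |
|---|---|
| $G,\ \Gamma\le\operatorname{Aut}(G)$ | Finite graph and chosen symmetry group |
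| $h_j,\ \mathcal A_i$ | Feature of node $j$, and set of nodes seen by $i$ |
| $A,B\in\mathbb R^{d\times k}$ | Query and key matrices, $1\le k\le d$ |
| $\theta_\star=(A_\star,B_\star)$ | Reference point, with $C_\star=A_\star B_\star^{\mathsf T}$ of rank $r$ |
| $L,\ N$ | Observed matrix space and its dimension, $N\ge1$ |
| $N(U,W)$ | Fisher rank on the block $U\otimes W$ |
| $N_1$ | Rank of the Hessian of the loss at $\theta_\star$ |
| $x_+$ | $\max\{x,0\}$ |

## 2 SLT context and the learning setup

### 2.1 Loss and thresholds

**Definition 1 (LLC).** Suppose that the loss satisfies $K\asymp\|f\|^2$ near $\theta_\star$, where $f$ is a real polynomial map vanishing there. The LLC is the number $\lambda$ such that, in every sufficiently small ball around $\theta_\star$,
$$\operatorname{vol}\{\|f\|\le\epsilon\}=\epsilon^{2\lambda+o(1)}.$$

This agrees with the partition-function definition (Watanabe, 2009). Our upper bounds use two elementary volume estimates.

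- **(V1)** Let $\Lambda$ be a linear map on $\mathbb R^n$ of bounded norm and rank at most $c$. For $\epsilon\le\delta$, the set $\{|v|\le\delta,\ |\Lambda v|\le\epsilon\}$ has volume $\gtrsim\delta^n(\epsilon/\delta)^c$, uniformly in $\Lambda$. This follows from the singular value decomposition.
- **(V2)** If $f$ vanishes on submanifolds of codimension $c$ passing arbitrarily close to $\theta_\star$, then $2\lambda\le c$. Indeed, $\|f\|\lesssim\epsilon$ on their $\epsilon$-tubes.

Our lower bounds use the complex log canonical threshold $\operatorname{lct}_\theta(f)$. It is the supremum of the numbers $s$ for which $\|f\|^{-2s}$ is integrable in a complex neighbourhood of $\theta$. It depends only on the ideal generated by the components of $f$. We use the following known facts.

- **(T1)** $2\lambda\ge\operatorname{lct}_{\theta_\star}(f)$ (Saito, 2007; for ideals, see Treisman, 2026, §2.2).
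- **(T2)** Thresholds add for systems in disjoint variables, and $\operatorname{lct}_0(x)=\operatorname{lct}_0(xy)=1$. Adjoining one function that vanishes at the point raises the threshold by at most $1$ (Mustață, 2011, items 1.4–1.7, 1.19 and 1.20).
- **(T3)** If $f_t(0)=0$ and $f_t$ depends algebraically on $t$, then $\operatorname{lct}_0(f_t)\ge\operatorname{lct}_0(f_{t_0})$ on a Zariski neighbourhood of $t_0$ (Mustață, 2011, item 1.24).
- **(T4)** Let $\mathcal J_m$ be the complex variety of solutions of $f=0$ over $\mathbb C[t]/(t^m)$. At every point, $\operatorname{lct}_\theta(f)\ge\inf_{m\geq1}\operatorname{codim}(\mathcal J_m)/m$ (Mustață, 2002).

### 2.2 Input graph and attention mechanism

A *design* is a finite $\Gamma$-closed set of inputs $(G,X,i)$ with positive invariant weights. An equivariant encoder maps $X$ to features $h_j\in\mathbb R^d$. Node $i$ predicts a node $j\in\mathcal A_i$ by a softmax whose logits are $k^{-1/2}h_i^{\mathsf T}AB^{\mathsf T}h_j$ plus a fixed bias. The mask and the bias are $\Gamma$-invariant.

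The loss $K$ is the mean KL divergence from the teacher. Its Hessian with respect to $C=AB^{\mathsf T}$ is the Fisher form
$$\mathcal Q(\Delta)=\tfrac1k\,\mathbb E\operatorname{Var}_{j\sim p_\star}\big[h_i^{\mathsf T}\Delta h_j\big].$$
Taking the span over all inputs, define
$$L=\operatorname{span}\{h_i(h_j-h_l)^{\mathsf T}:\ j,l\in\mathcal A_i\},\qquad N=\dim L.$$

**Lemma 1 (The observed space).** *The form $\mathcal Q$ has kernel $L^\perp$. If $M_1,\dots,M_N$ is a basis of $L$, then near $\theta_\star$*
$$K\asymp\|f\|^2,\qquad f_l(A,B)=\langle M_l,\,AB^{\mathsf T}-C_\star\rangle.$$
*Conversely, fix any $G$, $\Gamma$ and mask for which some node sees at least two nodes. Every space spanned by rank-one matrices is the observed space of some design.*

*Proof.* All teacher probabilities are positive. Hence $\mathcal Q(\Delta)=0$ exactly when $\Delta$ shifts each observed row of logits by a constant, that is, when $\Delta\perp L$. Such a shift leaves the loss unchanged. The loss is therefore an analytic function of the projection of $C-C_\star$ onto $L$, with a nondegenerate minimum at zero.

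For the converse, use the identity encoder. Let $i$ see at least two nodes, one of which is $j\ne i$. Give $j$ the feature $x+y$ and every other node the feature $x$. This input and its $\Gamma$-translates contribute exactly the line through $xy^{\mathsf T}$. Take one such orbit for each spanning matrix. ∎

We will write
$$f(A_\star+x,\,B_\star+y)=J_1x+J_2y+\beta(x,y),\qquad \beta_l(x,y)=\langle M_l,xy^{\mathsf T}\rangle,\tag{2}$$
with $J_1,J_2$ linear. Then $N_1=\operatorname{rank}[J_1\ J_2]$. Put $\operatorname{lct}(L)=\operatorname{lct}_0(\beta)$.

**Lemma 2 (Reduction to the zero teacher).** $2\lambda\ge\operatorname{lct}_{\theta_\star}(f)\ge\operatorname{lct}(L)$.

*Proof.* For $t\ne0$, the system $tJ_1x+tJ_2y+\beta(x,y)$ is a rescaling of (2). At $t=0$ it equals $\beta$. Apply (T3) and (T1). ∎

## 3 Graph symmetry and feature-space decomposition

By Lemma 1, closure of the design under $\Gamma$ places no restriction on $L$. The symmetry becomes useful when it also acts on the features. Fix an orthogonal representation $\sigma:\Gamma\to O(d)$ such that
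$$\sigma(g)\,L\,\sigma(g)^{\mathsf T}=L\qquad(g\in\Gamma).$$

The trivial representation always qualifies. A nontrivial one arises from structural features with $h_{gj}=\sigma(g)h_j$, provided every node is queried. Positional encodings made from whole Laplacian eigenspaces have this form.

For subspaces $U,W\subseteq\mathbb R^d$, let $N(U,W)$ be the rank of $\mathcal Q$ on $U\otimes W$. By Lemma 1, it is the dimension of the space of forms $(u,w)\mapsto u^{\mathsf T}Mw$ on $U\times W$, with $M\in L$. We use this description for complex subspaces too, with $M\in L\otimes\mathbb C$.

**Definition 2 (Sector rank).**
$$S=\min\big\{k\operatorname{codim}U+k\operatorname{codim}W+N(U,W):\ U,W\subseteq\mathbb R^d\ \ \sigma\text{-invariant}\big\}.$$

When $\sigma$ is multiplicity-free, this is a finite minimum over pairs of sets of irreducible sectors.

We first bound the threshold using arbitrary complex blocks. The proof carries the tangent-space idea of Cohen and Moshkovitz (2021) over to Smith strata of matrix jets. For the full matrix space, these strata were used by Docampo (2013) and Treisman (2026).

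**Proposition 1 (A small threshold forces a poorly observed block).** *There are $U,W\subseteq\mathbb C^d$ of a common codimension $\rho$ such that*
$$\operatorname{lct}(L)\ge k\rho+N(U,W).$$

*Proof.* Let $\mu$ be the minimum of the right side over all such pairs. By (T4), it suffices to prove $\operatorname{codim}\mathcal J_m\ge m\mu$ for the system $\beta$.

Put $R=\mathbb C[t]/(t^m)$ and $L_R=L\otimes R$. The coefficient of $t^{m-1}$ in $\operatorname{tr}(A^{\mathsf T}MB)$ is a complex trilinear form $\mathcal T(A,B,M)$ on $R^{d\times k}\times R^{d\times k}\times L_R$. For any trilinear form, the varieties $\{\mathcal T(A,B,\cdot)=0\}$ and $\{\mathcal T(\cdot,B,M)=0\}$ have equal codimension (Kopparty et al., 2020, Theorem 3.2). Hence
$$\operatorname{codim}\mathcal J_m=\operatorname{codim}\{(M,B)\in L_R\times R^{d\times k}:MB=0\}.\tag{3}$$

Stratify this set by the Smith form
$$M=P\operatorname{diag}(t^{w_1},\dots,t^{w_d})\,Q,\qquad P,Q\in\operatorname{GL}_d(R),\quad 0\le w_i\le m.$$
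Let $O_w$ be the corresponding orbit of $\operatorname{GL}_d(R)^2$, and put $\rho_n=\#\{i:w_i\le n\}$. For $M\in O_w$, the number of independent linear conditions that $MB=0$ imposes on $B$ is
$$k\sum_i(m-w_i)=k\sum_{n=0}^{m-1}\rho_n.$$

Choose $M$ on a component of $L_R\cap O_w$ of largest dimension. The tangent space $T_MO_w$ consists of the matrices $YM+MY'$. So for any tangent vector $E$, the $(i,j)$ entry of $P^{-1}EQ^{-1}$ is divisible by $t^{\min(w_i,w_j)}$.

Let $U_n$ be spanned by the rows of $P(0)^{-1}$ whose index satisfies $w_i>n$. Let $W_n$ be spanned by the columns of $Q(0)^{-1}$ with the same indices. Both have codimension $\rho_n$. If $E=t^nE_n+O(t^{n+1})$ is tangent, the divisibility above shows that $E_n$ vanishes on $U_n\times W_n$. Filtering by powers of $t$ gives
$$\dim(L_R\cap O_w)\le\dim(L_R\cap T_MO_w)\le\sum_{n=0}^{m-1}\big(N-N(U_n,W_n)\big).$$

This stratum of (3) therefore has codimension at least $\sum_n\big(k\rho_n+N(U_n,W_n)\big)\ge m\mu$. There are finitely many strata. ∎

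For $L=\mathbb R^{d\times d}$, the bound is $\min_\rho\{k\rho+(d-\rho)^2\}=dk-\lfloor k^2/4\rfloor$. This equals $2\lambda_0$, so Proposition 1 is exact in the identifiable case.

Next we make the block real and invariant. Intersecting all its translates could lose a factor proportional to $|\Gamma|$. Instead we average metrics and then round. The underlying fractional relaxation and the threshold rounding follow the $G$-stable rank of Derksen (2020).

**Proposition 2 (Passing to invariant blocks).** *If $U,W\subseteq\mathbb C^d$ have codimension $\rho$, then $S\le\frac52\big(k\rho+N(U,W)\big)$.*

*Proof.* The form $T(u,w,M)=u^{\mathsf T}Mw$ on $\mathbb R^d\times\mathbb R^d\times L$ is invariant under the orthogonal action of $\Gamma$ on the three factors. Its complexification vanishes on $U\times W\times Z$ for a subspace $Z$ of codimension $N(U,W)$. Put $(c_1,c_2,c_3)=(\rho,\rho,N(U,W))$, and regard $T$ as a row vector.

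For $0<\epsilon<1$, let $\mathcal C_\epsilon$ be the set of Hermitian triples $(X_1,X_2,X_3)$ with
$$\epsilon I\preceq X_j\preceq I,\qquad\det X_j=\epsilon^{c_j},\qquad T(X_1\otimes X_2\otimes X_3)T^*\le\epsilon\|T\|^2.$$
This set is compact. It contains the triple that equals $1$ on $U,W,Z$ and $\epsilon$ on their orthogonal complements.

Positive definite matrices form a complete CAT(0) space in which midpoints are geometric means $X\#X'$. The geometric mean is monotone, commutes with tensor products, has determinant $(\det X\det X')^{1/2}$, and satisfies $X\#X'\preceq(X+X')/2$ (Bhatia, 2007, Chapters 4 and 6). Thus $\mathcal C_\epsilon$ is geodesically convex.

The finite group generated by $\Gamma$ and complex conjugation acts on $\mathcal C_\epsilon$ by isometries. A finite isometry group of a complete CAT(0) space has a fixed point (Bridson and Haefliger, 1999, II.2.8). So $\mathcal C_\epsilon$ contains a real symmetric triple commuting with $\Gamma$. Write it as $X_j=\epsilon^{x_j}$, with $0\preceq x_j\preceq I$ and $\operatorname{tr}x_j=c_j$. In orthonormal eigenbases, with eigenvalues $x_{ja}$,
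$$\epsilon^{x_{1a}+x_{2b}+x_{3l}}\,|T_{abl}|^2\le\epsilon\|T\|^2.$$
Let $\epsilon\to0$ along a sequence on which the eigenvalues and eigenbases converge. The limiting $x_j$ still commute with $\Gamma$ and have trace $c_j$, and
$$T_{abl}=0\quad\text{whenever}\quad x_{1a}+x_{2b}+x_{3l}<1.$$

Given thresholds with $\alpha_1+\alpha_2+\alpha_3=1$, let $E_j$ be the sum of the eigenspaces of $x_j$ with eigenvalue less than $\alpha_j$. These real subspaces are invariant, and $T$ vanishes on their product. Hence
$$S\le k\operatorname{codim}E_1+k\operatorname{codim}E_2+\operatorname{codim}E_3.\tag{4}$$

Take $u$ uniform on $[0,1]$, and put $v=u+\frac12\bmod1$ and $w=\frac32-u-v$. Both $v$ and $w$ are uniform on $[0,1]$. Let $\alpha_3=\frac25w$, and let $\alpha_1,\alpha_2$ be $\frac25u$ and $\frac25(1+v)$ in random order. The thresholds sum to $1$. The first two are uniform on $[0,\frac45]$ and the third on $[0,\frac25]$. The expectation of the right side of (4) is therefore at most $\frac54kc_1+\frac54kc_2+\frac52c_3$. ∎

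**Theorem 1 (Ranks determine the LLC up to a constant).** *For every design, every $\sigma$ as above and every $\theta_\star$,*
$$\max\Big\{\frac{N_1}2,\ \frac S5\Big\}\le\lambda\le N_1+\frac S2.$$
*The two sides differ by a factor of at most $9/2$, and by a factor of $5/2$ at $\theta_\star=0$.*

*Proof.* Lemma 2 and Propositions 1 and 2 give $2\lambda\ge\frac25S$. Some $N_1$ components of $f$ extend to a local coordinate system, so $2\lambda\ge N_1$.

For the upper bound, let $U,W$ attain $S$, and let $\Pi$ denote orthogonal projection of columns. In (2), first choose $y$ with $|J_2y|\le\epsilon$ and $|\Pi_{W^\perp}y|\le\epsilon$. These linear conditions have rank at most $N_1+k\operatorname{codim}W$. Then choose $x$ with
$$|J_1x|\le\epsilon,\qquad|\Pi_{U^\perp}x|\le\epsilon,\qquad|\beta(\Pi_Ux,\Pi_Wy)|\le\epsilon.$$
These conditions are linear in $x$, of rank at most $N_1+k\operatorname{codim}U+N(U,W)$. Every such pair has $\|f\|\lesssim\epsilon$. By (V1) and Fubini's theorem, $2\lambda\le2N_1+S$. Finally, $N_1=0$ at $\theta_\star=0$. ∎

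**Corollary 1 (Irreducible features).** *If $\sigma$ is irreducible, then $\lambda\ge\frac15\min\{N,kd\}$ for every teacher.*

*Proof.* The only invariant subspaces are $0$ and $\mathbb R^d$, so $S=\min\{N,kd\}$. ∎

This applies, for example, to a single Laplacian eigenspace of a hypercube with its full automorphism group.

## 4 Gauge symmetry and rank-deficient Fisher information

We now ask what the single number $N$ determines. By Lemma 1, the examples in this section exist on every Cayley graph on which a node sees at least two nodes.

If $C$ were an unconstrained parameter, the LLC would be $N/2$. Formula (1) never exceeds that value. Without identifiability, factorizing $C$ can increase the LLC.

**Theorem 2 (Largest coefficient).** *Every design satisfies $\lambda\le3N/4$.*

*Suppose that $r=k<d$, and put $q=2dk-k^2$. For $kd<N<q$, the maximum of $\lambda$ over designs of Fisher rank $N$ is*
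$$\frac{q+N-1}{4}.$$
*At $N=kd+1$ this equals $\frac34N-\frac14(k^2+3)$. Thus $3/4$ is optimal for every fixed $k$.*

*Proof.* **The general bound.** Let $p_j=\operatorname{rank}J_j$, and assume $p_1\ge p_2$ by symmetry. Split $x=(x',x'')$ and $y=(y',y'')$ orthogonally, with $x''\in\ker J_1$ and $y''\in\ker J_2$. Let $u$ be the component of $f$ in $\operatorname{im}J_1$. Then $(u,x'',y)$ is a local analytic coordinate system.

Let $g(x'',y)\in\mathbb R^{N-p_1}$ be the remaining component of $f$, restricted to $u=0$. We have $\|f\|\lesssim|u|+|g|$. When $y'=0$, the map (2) is linear in $x$, so $g$ is linear in $x''$. Taylor's theorem gives bounded matrices $\Lambda,\Lambda'$ with
$$g=\Lambda(y'')\,x''+\Lambda'(x'',y'')\,y'+O(|y'|^2).$$

Choose $y''$ freely in a small ball. Next choose $x''$ with $|\Lambda x''|\le\epsilon$, then $y'$ with $|y'|\le\sqrt\epsilon$ and $|\Lambda'y'|\le\epsilon$, and finally $|u|\le\epsilon$. These points satisfy $\|f\|\lesssim\epsilon$. By (V1),
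$$2\lambda\le(N-p_1)+\frac{p_2+N-p_1}{2}+p_1\le\frac{3N}2.$$

**The full-rank bound.** Linear changes of the query and key coordinates preserve rank-one matrices and reduce us to $A_\star=B_\star=\binom{I_k}{0}$. Put $a=d-k$. Near this point,
$$C=\begin{pmatrix}Z&Y^{\mathsf T}\\X&XZ^{-1}Y^{\mathsf T}\end{pmatrix},\qquad X,Y\in\mathbb R^{a\times k}.$$
The $q$ entries of $(Z,X,Y)$ and the top block of $A$ are local coordinates. The top block of $A$ is a gauge coordinate and does not enter the loss.

If $N_1=N$, then $\lambda=N/2\le(q+N-1)/4$. Otherwise $N_1\le N-1$. In suitable coordinates $\|f\|^2\lesssim|z'|^2+|z''|^4$, with $\dim z'=N_1$ and $\dim z''=q-N_1$. Hence $\lambda\le(q+N_1)/4\le(q+N-1)/4$.

**The example.** For $\alpha>0$, put $v=e_1+\alpha\sum_{i=1}^ae_{k+i}$. Let $L_\alpha$ be spanned by the $kd+1$ rank-one matrices
$$e_le_m^{\mathsf T},\qquad(e_l+e_{k+i})(e_l+e_{k+i})^{\mathsf T},\qquad vv^{\mathsf T}\qquad(l,m\le k,\ i\le a).$$
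The first family measures $Z-I$. Write $x_i,y_i$ for the rows of $X,Y$. On $Z=I$, the other residuals are
$$u_{il}=X_{il}+Y_{il}+x_i\cdot y_i,\qquad w=\alpha\sum_i(X_{i1}+Y_{i1})+\alpha^2\Big(\sum_ix_i\Big)\cdot\Big(\sum_iy_i\Big).$$

Use $u$ in place of $Y$ as a coordinate. On $u=0$ we have $y_i=-x_i+O(|X|^2)$, and hence $X_{i1}+Y_{i1}=|x_i|^2+O(|X|^3)$. Therefore
$$K\asymp|Z-I|^2+|u|^2+w_0(X)^2,\qquad w_0=\alpha\sum_i|x_i|^2-\alpha^2\Big|\sum_ix_i\Big|^2+O(|X|^3).\tag{5}$$
For $\alpha<1/a$, the Cauchy–Schwarz inequality gives $w_0\asymp|X|^2$.

Now also observe $j$ entries of $X$, where $0\le j<ka$. The residuals other than $w$ have independent differentials, and $w$ does not vanish identically on their common zero set. So $N=kd+1+j$. There are $kd+j$ quadratic directions and $ka-j$ quartic directions, which gives
$$\lambda=\frac{kd+j}2+\frac{ka-j}4=\frac{q+N-1}4.\qquad∎$$

In (5), one observation controls $ka$ directions at second order. The same mechanism is called prestress stability in rigidity theory (Connelly and Whiteley, 1996). It depends on a sign, and this limits any improvement of Theorem 1.

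**Corollary 2 (A constant loss is necessary).** *Let $k=r=1$, $d\ge3$, and let $\sigma$ be trivial. There are two designs with $(N,N_1,S)=(d+1,d,d)$ whose LLCs are $(3d-1)/4$ and $(d+1)/2$. Hence upper and lower bounds that depend only on $(d,k,r,N,N_1,S)$ cannot always be within a fixed factor smaller than $3/2$.*

*Proof.* Use $L_\alpha$ with $\alpha<1/a$ and with $\alpha>1/a$. The first case was computed above. In the second, the Morse lemma turns $w_0$ into a nondegenerate indefinite quadratic form, whose square contributes $1/2$ to $\lambda$. In both cases (5) gives $N=d+1$ and $N_1=d$.

Taking $U=0$ and $W=\mathbb R^d$ shows $S\le d$. For $k=1$ and trivial $\sigma$, the number $S$ is the slice rank of $T$. Both spaces contain $v_1v_1^{\mathsf T},\dots,v_dv_d^{\mathsf T}$ for a basis $(v_i)$, so $T$ restricts to a diagonal tensor of size $d$. That tensor has slice rank $d$ by Tao's lemma (see Kopparty et al., 2020, Theorem 4.1). ∎

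### 4.1 Degeneration to a Ferrers diagram

Write $N=nd+e$ with $0\le e<d$, and define
$$\gamma=(k+n-d)_+,\qquad\kappa=k-\lceil\gamma/2\rceil,\qquad\phi(N)=nk-\lfloor\gamma^2/4\rfloor+\min\{e,\kappa\}.\tag{6}$$

For a set of cells $F\subseteq[d]^2$, let $L_F$ be the space of matrices supported on $F$. Let $D_s$ count the cells of $F$ on the antidiagonal $i+j=s$, and let $T_k(F)$ be the sum of the $k$ largest $D_s$. A *Ferrers diagram* is a set closed under moving up and moving left. We write $F_N$ for the first $N$ cells in row-by-row order.

**Proposition 3 (Threshold of an arbitrary observed space).** *If $\dim L=N$, then $\operatorname{lct}(L)\ge\phi(N)$.*

*Proof.* The threshold is constant on the $\operatorname{GL}_d(\mathbb C)^2$-orbit of $L$ in the complex Grassmannian. By (T3), it is no larger on the closure of this orbit. Borel's fixed point theorem gives a point of the closure fixed by all pairs of upper triangular matrices. Invariance under diagonal matrices makes this point a coordinate space $L_F$. Invariance under triangular matrices makes $F$ a Ferrers diagram. Thus $|F|=N$ and $\operatorname{lct}(L)\ge\operatorname{lct}(L_F)$.

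Let $s_1,\dots,s_k$ index the $k$ fullest antidiagonals of $F$. We use quadratic weights, as in Strassen's (1987) degeneration of matrix multiplication. Multiply $A_{il}$ by $t^{s_l^2-2s_li}$, multiply $B_{jl}$ by $t^{-2s_lj}$, and multiply the generator $(AB^{\mathsf T})_{ij}$ by $t^{(i+j)^2}$. The generator becomes
$$\sum_{l=1}^kt^{(i+j-s_l)^2}A_{il}B_{jl}.$$
At $t=0$, exactly the monomials $A_{il}B_{jl}$ with $(i,j)\in F$ and $i+j=s_l$ remain. No two share a variable. By (T2) and (T3), $\operatorname{lct}(L_F)\ge T_k(F)$. Appendices A.1 and A.2 prove $T_k(F)\ge T_k(F_N)\ge\phi(N)$. ∎

### 4.2 Exact minimum coefficient

The canonical factorization of $C_\star$ splits its singular values equally between the two factors and sets the $k-r$ unused columns to zero.

**Theorem 3 (Smallest coefficient).** *Let $0\le r\le k$ and $1\le N\le d^2$, and put $N'=\min\{N,\,d(d-r)\}$. For every design of Fisher rank $N$ and every factorization of a rank-$r$ teacher,*
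$$\lambda\ge\frac{\phi(N')+N-N'}2.\tag{7}$$
*For every such teacher, some design of Fisher rank $N$ attains equality at the canonical factorization.*

*Proof.* **Lower bound.** If $N=N'$, apply Lemma 2 and Proposition 3. If $N>N'$, then (1) and (6) give
$$\phi(N')+N-N'=2\lambda_r-(d^2-N).$$
Adjoining $d^2-N$ functions to $f$ produces the ideal of all entries of $AB^{\mathsf T}-C_\star$. Its complex threshold at $\theta_\star$ is at least $2\lambda_r$ (Appendix A.3). Now apply (T2) and (T1).

**Equality.** Choose singular-vector coordinates in which $A_\star=B_\star$ has $\Sigma_r^{1/2}$ in its bottom right corner and zeros elsewhere. Take $L=L_{F_N}$. Define $n,e,\gamma,\kappa$ by applying (6) to $N'$. Then $\gamma\le k-r$, so $\kappa\ge r$.

The first $N'$ equations are $(AB^{\mathsf T})_{ij}=0$ for $(i,j)\in F_{N'}$. They involve only rows of $A$ that vanish in $A_\star$. Let $\mathcal Z$ be the set of their solutions for which $B$ has rank $\kappa$ and the first $e$ rows of $B$ have rank $\min\{e,\kappa\}$. This is a vector bundle over a dense open set of rank-$\kappa$ matrices. Its codimension is
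$$(k-\kappa)(d-\kappa)+n\kappa+\min\{e,\kappa\}=\phi(N').$$
Since $\kappa\ge r$, it contains points $(A_\star,B)$ arbitrarily close to $\theta_\star$. If $N=N'$, then (V2) completes the proof.

If $N>N'$, then $e=0$. Add to $B_\star$ a small matrix of rank $\kappa-r$ in its top left $(d-r)\times(k-r)$ block. The resulting point $(A_\star,B)$ lies in $\mathcal Z$ and has product $C_\star$. Small changes in the last $r$ columns of $B$ stay in $\mathcal Z$ and move the last $r$ rows of the product freely. The remaining $N-N'$ equations therefore have independent differentials on $\mathcal Z$ at this point. They cut out a manifold of codimension $\phi(N')+N-N'$ in parameter space, and (V2) applies again. ∎

**Corollary 3 (How much identifiability can be dropped).** *Let $c<d^2$. Formula (1) holds at the canonical factorization for all designs with $\dim\ker\mathcal Q\le c$ if and only if either $c=0$, or $r=0$ and $c\le d-\lceil k/2\rceil$.*

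*Proof.* Since $K\lesssim\|AB^{\mathsf T}-C_\star\|^2$, we always have $\lambda\le\lambda_r$ at this point. It remains to decide when (7) equals $\lambda_r$. For $r\ge1$, it is $\lambda_r-\frac12$ already at $N=d^2-1$. For $r=0$ and $N=d(d-1)+e$, it is $\lambda_0-\frac12(\lceil k/2\rceil-e)_+$. ∎

Theorem 3 also measures how much symmetry contributes. At $N=kd$ with $d\ge2k$, the minimum is $k^2/2$, independently of $d$. If the symmetry acts irreducibly on the features, Corollary 1 raises the lower bound to $kd/5$.

## 5 Limitations and Future Work

The best factor in Theorem 1 lies between $3/2$ and $9/2$, and we do not determine it. We give no efficient algorithm for $S$ when $\sigma$ has many or repeated sectors. The exact maximum of $\lambda$ is obtained only in the range stated in Theorem 2. We do not study the multiplicity. All results concern one head with a frozen encoder, where the residuals are affine in each of two parameter blocks. Several heads or a trainable encoder would require further ideas.

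## A Proof details for the minimum coefficient

### A.1 Compression of a Ferrers diagram

We prove $T_k(F)\ge T_k(F_N)$ for every Ferrers diagram $F$ with $N$ cells. The compression step is the two-variable case of Clements and Lindström (1969).

The position of the cell $(i,j)$ in its antidiagonal, counted from the top, is $\eta(i,j)=\min\{i,\,d+1-j\}$. Push the cells of $F$ to the top of each antidiagonal to obtain
$$F^*=\{(i,j):\eta(i,j)\le D_{i+j}\}.$$
To see that $F^*$ is a Ferrers diagram, take one of its cells on antidiagonal $s\ge3$.

- **If $s>d+1$,** the left and upper neighbours of the cell have position at most $\eta+1$. The left neighbours of all cells of $F$ on antidiagonal $s$, together with the upper neighbour of the top one, show that $D_{s-1}\ge D_s+1$.
- **If $s\le d+1$,** the neighbours have position at most $\eta$. If antidiagonal $s$ is full in $F$, then so is antidiagonal $s-1$. Otherwise choose a missing cell, move the cells above it left, and move those below it up. This injection shows that $D_{s-1}\ge D_s$.

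In both cases the neighbours belong to $F^*$.

Now let $(i,j)\in F^*\setminus F_N$ and $(i',j')\in F_N\setminus F^*$. Row order gives $i'\le i$, and the Ferrers property then forces $j'>j$. Hence $\eta(i',j')\le\eta(i,j)$. The two set differences have equal size. So, for each $\rho$, the set $F^*$ has at least as many cells of position greater than $\rho$ as $F_N$ has.

Both sets fill each antidiagonal from the top, so for each of them this number is $\sum_s(D_s-\rho)_+$. The claim follows from $T_k(F)=T_k(F^*)$ and the identity
$$T_k=\min_{\rho\in\mathbb Z_{\ge0}}\Big\{k\rho+\sum_s(D_s-\rho)_+\Big\}.$$

### A.2 Counting cells in the row-by-row diagram

Use the notation of (6), and select the $k$ consecutive antidiagonals ending at $i+j=n+1+\kappa$. They contain $\min\{e,\kappa\}$ cells of $F_N$ in row $n+1$.

For $1\le p\le n$, they meet row $n+1-p$ in those columns of $[p+\kappa-k+1,\ p+\kappa]$ that lie in $[1,d]$. If $\gamma=0$, no column is lost. If $\gamma>0$, then $k-\kappa=\lceil\gamma/2\rceil$ and $n+\kappa-d=\lfloor\gamma/2\rfloor$. The total loss at the two ends is then at most
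$$\binom{\lceil\gamma/2\rceil}2+\binom{\lfloor\gamma/2\rfloor+1}2=\lfloor\gamma^2/4\rfloor.$$
Thus $T_k(F_N)\ge\phi(N)$.

### A.3 The full ideal at an arbitrary factorization

We show that the entries of $AB^{\mathsf T}-C_\star$ have complex threshold at least $2\lambda_r$ at every factorization. This also follows from Treisman (2026). We include the short gauge argument for completeness.

Choose coordinates with $C_\star=\operatorname{diag}(0,I_r)$, and write $A=\binom{A_1}{A_2}$, where $A_2$ has $r$ rows. The matrix $A_2$ has rank $r$ near $\theta_\star$. Choose $\xi(A_2)\in\operatorname{GL}_k$ analytically with $A_2\xi=[0\ \ I_r]$. As local coordinates, use $A_2$ together with
$$A_1\xi=[A'\ \ A''],\qquad B\xi^{-\mathsf T}=[B'\ \ B''],\qquad B'=\binom{B_1'}{B_2'},$$
where $A'$ and $B_1'$ have size $(d-r)\times(k-r)$.

The last $r$ rows of the residual are the $rd$ entries of $B''-\binom0{I_r}$. Modulo these, the other rows are
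$$\big[\,A'B_1'^{\mathsf T}\quad A''+A'B_2'^{\mathsf T}\,\big].$$
The second block can replace $A''$, and gives $r(d-r)$ further coordinates.

The first block is zero if $r=k$. Otherwise, apply Lemma 2 and Proposition 1 with dimensions $(d-r,\,k-r)$. They bound its threshold below by $(d-r)(k-r)-\lfloor(k-r)^2/4\rfloor$. By (T2) the three contributions add, and their sum is $2\lambda_r$.
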